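\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathbf{e}}
\begin{document}

\title{Minimum Impurity Partitions of Gaussian Blocks Under Output Constraints: The Exact Constant Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partitioning a noisy observation so that the output is both informative and cheap to transmit is a basic task in communications and learning. Its best known instance is the deterministic information bottleneck. In this paper, we solve this problem for blocks of $n$ i.i.d.\ jointly Gaussian pairs, up to an error that tends to zero for the whole block. The signal-to-noise ratio and the rate $R>0$ are fixed as $n$ grows. The constraint may bound the output entropy, the number of cells, or a R\'enyi entropy of fixed order between these two. The optimal mutual information equals $n$ times the information bottleneck curve, minus a multiple of $\log n$, plus an explicit constant. The constant takes one value for the Shannon entropy and another for all the other constraints. Our converse shows that many rare cells with smooth boundaries cannot cover Gaussian space better than independent ones. It improves the sphere-covering argument by $1-\gamma$ nats of rate, where $\gamma$ is Euler's constant, and a random hard partition attains it. As an application, we obtain the constant term for squared-error quantization of an i.i.d.\ Gaussian source at every fixed positive rate.
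\end{abstract}

\section{Introduction}
A quantizer replaces a noisy observation $Y$ of data $X$ by the index $Z$ of a cell. Its quality is measured by the impurity of the cells \cite{burshtein}. For the entropy impurity, the best quantizer maximizes the mutual information $I(X;Z)$ \cite{kurkoski}. Nguyen and Nguyen \cite{nguyen,nguyen2} added a concave constraint on the distribution of $Z$, motivated by a relay that forwards $Z$ over a link of limited rate. Their formulation contains the deterministic information bottleneck (DIB) \cite{strouse}. For its Lagrangian form on finite alphabets, they showed that an optimal partition can be taken to be hard and assigns each observation to the nearest cell in a suitable distance. These conditions describe the optimal partition, but they do not say how much information it retains.

This question is most natural when the relay quantizes a block of $n$ observations. To first order in $n$, the answer is the information bottleneck curve \cite{tishby,sanderovich}, which is explicit for Gaussian pairs \cite{chechik}. Corrections of order $\sqrt n$ have been studied for related criteria that involve an error probability \cite{liuli,lvv,cao}. For average performance, the correction is logarithmic. This has been studied mostly for additive distortion measures, beginning for Gaussian sources with Sakrison \cite{sakrison} and Wyner \cite{wyner}. Zhang, Yang and Wei \cite{zyw} found the coefficient of $\log n$ for finite alphabets, and recent results of Fan \cite{fan} reach a bounded remainder. Sriramu and Wagner \cite{sriramu} found the logarithmic term for channel synthesis. These results leave the constant term undetermined.

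Two obstacles arise at that precision. First, the impurity of a block is not additive, because the coordinates of $X$ are dependent inside a cell. Second, the sphere-covering converse supposes that copies of the best cell tile the space, while the cells of a random code are irregular. The two bounds differ by a constant, and one must decide whether a structured partition can recover any of it.

In this paper, we show that it cannot. For i.i.d.\ jointly Gaussian pairs at a fixed signal-to-noise ratio and a fixed positive rate, Theorem~\ref{thm:main} gives the optimal $I(X;Z)$ up to $o(1)$, with no normalization by $n$. We know of no earlier determination of the constant term for the information bottleneck. Our single-cell bound uses spherical rearrangement \cite{bt}, which was applied to mutual information in \cite{kow}. The main new step is a covering bound for rare events. It is a one-sided asymptotic relative of \v{S}id\'ak's inequality \cite{sidak}, proved with the interpolation of Plackett and Slepian \cite{plackett,slepian}. The matching construction combines shape-gain coding \cite{sakrison} with the exponential race used by Li and El Gamal \cite{lielgamal}.

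\section{Problem Formulation}
The data $X\in\mathbb R^n$ and the observation $Y\in\mathbb R^n$ consist of $n$ independent copies of a jointly Gaussian pair that is neither independent nor perfectly correlated. After centering and scaling, we may write
\[
Y\sim\mathcal N(0,I_n),\qquad X=Y+\sqrt s\,N,
\]
where $s>0$ and $N\sim\mathcal N(0,I_n)$ is independent of $Y$. For an additive Gaussian noise channel with Gaussian input, $1/s$ is the signal-to-noise ratio. A quantizer is a possibly stochastic map from $Y$ to an output $Z$ in a countable set. It is \emph{hard} if it is deterministic. We put $w_j=P(Z=j)$, and $P(A)=P(Y\in A)$ for $A\subset\mathbb R^n$. Logarithms are natural, and $c,C$ denote positive constants that do not depend on $n$.

\subsection{Impurity measurement}
The impurity is the weighted differential entropy of the cells,
\[
\sum_j w_j\,h(X|Z=j)=h(X|Z)=\frac n2\log\big(2\pi e(1+s)\big)-I(X;Z).
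\]
The squared-error impurity is treated in Section~\ref{sec:app}.

\subsection{Partitioned output constraint}
For $\alpha\in[0,1]$ and $R>0$, we require $H_\alpha(Z)\le nR$, where
\[
H_1(Z)=H(Z)=-\sum_jw_j\log w_j,\qquad H_\alpha(Z)=\frac1{1-\alpha}\log\sum_{j:\,w_j>0}w_j^\alpha\quad(\alpha<1).
\]
Each of these constraints bounds a sum of concave functions of the $w_j$, as in \cite{nguyen}. The case $\alpha=0$ allows at most $e^{nR}$ cells. We always have $H(Z)\le H_\alpha(Z)\le H_0(Z)$.

\subsection{Optimization problem}
We want to find
\[
I_n^\alpha(R)=\sup\{I(X;Z):H_\alpha(Z)\le nR\}.
\]
The answer involves the parameters
\[
D=e^{-2R},\qquad \beta=1+\frac sD,\qquad \kappa=1-\frac1\beta=\frac{s}{D+s},\qquad \lambda=\frac{1-D}{2s}+\frac1{\beta^2-1},
\]
the function $f(v)=\beta\log(1+\lambda v)-\log v$, and the constants
\begin{gather*}
C_0=\frac12\log\big(2\pi D(1-D)\big)+\frac\beta2\Big[\log\kappa+\beta^{-2}+\log(1-\beta^{-2})\Big],\\
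\omega_1=\frac12\min_{0<v\le1}\{\kappa v+f(v)\},\qquad
\omega_\alpha=\omega_0=\frac12\min_{0<v\le1}\{\kappa+f(v)\}\quad(\alpha<1).
\end{gather*}
For $a\ge0$, the function $av+f(v)$ is strictly convex in $\log v$. Since $\lambda(\beta^2-1)>1$, we have $\kappa+f'(1)>0$. Hence the minimizer $v_1$ for $\omega_1$ is less than $1$ and is also the minimizer over all $v>0$. The minimizer for $\omega_0$ is $v_0=\min\{1,1/((\beta-1)\lambda)\}$. It follows that $\omega_1<\omega_0$.

\textbf{Relation to the DIB:} The DIB minimizes $H(Z)-\beta I(X;Z)$. Every $\beta>1+s$ corresponds to exactly one $R>0$ through the relations above.

\section{Solution approach}
Let $\gamma=0.5772\ldots$ be Euler's constant, and let $I^*(R)=\frac12\log\frac{1+s}{D+s}$ be the Gaussian information bottleneck curve.

\begin{theorem}\label{thm:main}
Fix $s>0$, $R>0$ and $\alpha\in[0,1]$. As $n\to\infty$,
\begin{equation}\label{eq:main}
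I_n^\alpha(R)=nI^*(R)-\frac1\beta\Big[\frac12\log n+C_0+\omega_\alpha-\gamma\Big]+o(1).
\end{equation}
The optimal value of the DIB is
\begin{equation}\label{eq:dib}
\inf_Z\{H(Z)-\beta I(X;Z)\}=n\big(R-\beta I^*(R)\big)+\frac12\log n+C_0+\omega_1-\gamma+o(1).
\end{equation}
Both values are attained, up to $o(1)$, by hard quantizers with finitely many cells.
\end{theorem}

We first bound the impurity of one cell, and then bound how well many cells can cover the space. These two bounds give the converse. A construction completes the proof.

We use several standard tools: the entropy power inequality \cite{cover}; the lower semicontinuity of relative entropy, and hence of mutual information, under weak convergence \cite{posner}; and the Gaussian Poincar\'e, Gaussian isoperimetric and Efron--Stein inequalities \cite{blm}. We also use hypercontractivity \cite{nelson} in the following form. If $Y=\sqrt{1-\eta}\,Y'+\sqrt\eta\,Y''$ with $Y',Y''$ independent standard Gaussian vectors, then
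\begin{equation}\label{eq:hyper}
\E\big[P(Y\in A|Y')^2\big]\le P(A)^{2/(2-\eta)}\le P(A)^{1+\eta/2}.
\end{equation}

\subsection{Impurity of a single cell}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put
\[
m=n-1,\qquad T=T(y)=\sqrt{m/2}\,\log(|y|^2/m),\qquad \G=\{y:|T(y)|\le\log n\}.
\]

\begin{lemma}\label{lem:basic}
(a) The density $p_n$ of $T(Y)$ is $\varphi(t)(1+o(1))$ uniformly on $|t|\le\log n$. Moreover, $P(|T|>\frac12\log n)\le e^{-c\log^2n}$, each moment of $T$ is bounded, $\E T^2\to1$, and $\E T=O(n^{-3/2})$.

(b) On the unit sphere of $\mathbb R^n$, a cap of angular radius $\theta\le\pi/2$ has normalized area $d^{m/2}\psi_m(d)/\sqrt{2\pi m}$, where $d=\sin^2\theta$. Here $c\le\psi_m\le\sqrt{2\pi m}$, and $\psi_m(d)\to(1-d)^{-1/2}$ uniformly on compact subsets of $[0,1)$.

(c) Add independent $\mathcal N(0,sI_m)$ noise to a uniform point on the sphere of radius $\sqrt{md}$ in $\mathbb R^m$. Write the entropy of the sum as $\frac m2\log(2\pi e(d+s))-\mathcal K_m(d)$. If $d_m\to d\ge0$ and $r=d/(d+s)$, then
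\[
\limsup\mathcal K_m(d_m)\le-\tfrac12\big[r^2+\log(1-r^2)\big].
\]
In particular, $\mathcal K_m\le C$ on $[0,2]$ for large $m$.
\end{lemma}

\begin{proof}
(a) With $a=t\sqrt{2/m}$, the density is proportional to $\exp(\frac a2-\frac m2(e^a-1-a))$. A Taylor expansion gives the local estimate, and log-concavity controls the tails. Also, $\E\log|Y|^2=\log n-1/n+O(n^{-2})=\log m+O(n^{-2})$.

(b) The area is
\[
\frac{d^{m/2}}{2\mathrm B(m/2,1/2)}\int_0^1t^{m/2-1}(1-td)^{-1/2}\dd t ,
\]
and $\mathrm B(m/2,1/2)\sim\sqrt{2\pi/m}$. The integral increases with $d$ and concentrates at $t=1$. At $d=1$ the area is $1/2$. These facts give the claims.

(c) The quantity $\mathcal K_m(d_m)$ is the relative entropy from the law of the sum to $\mathcal N(0,(d_m+s)I_m)$. Both laws are rotation invariant. So it equals the relative entropy between the two laws of
\[
\xi=\sqrt{m/2}\,u,\qquad 1+u=\frac{|x|^2}{m(d_m+s)}.
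\]
Under the Gaussian law, $\xi$ has density $a_m(1+u)^{m/2-1}e^{-mu/2}$ with $a_m\to(2\pi)^{-1/2}$. Under the law of the sum, $|x|^2$ is distributed as $\sum_{i\le m}(\sqrt{d_m}+\sqrt sN_i)^2$. Thus $\xi$ has mean zero and bounded moments, and it converges to $\mathcal N(0,1-r^2)$. Therefore
\[
\mathcal K_m(d_m)=-h(\xi)-\log a_m+(m/2-1)\,\E[u-\log(1+u)].
\]
The characteristic function of $\xi$ has modulus at most $(1+ct^2/m)^{-m/4}$. Hence its densities $p$ converge uniformly and are bounded by some $C$. Fatou's lemma for $p\log(C/p)$ gives $\liminf h(\xi)\ge\frac12\log(2\pi e(1-r^2))$.

Finally, $0\le\frac m2(u-\log(1+u))\le\xi^2/(1+u)$. The right side is uniformly integrable, because $|x|^2$ stochastically dominates $s\chi^2_m$. So the last term in $\mathcal K_m(d_m)$ tends to $(1-r^2)/2$.
\end{proof}

Let $L=R+\frac\beta2\log(2\pi e(D+s))$. For $\tau\in\mathbb R$ and a set $A\subset\G$ with $P(A)>0$, define
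\begin{gather*}
c_\tau(y)=nL+\tfrac12\log n+C_0+\sqrt{m/2}\,T+\tau(T^2-1),\\
\Delta_\tau(A)=-\log P(A)+\beta h(X|Y\in A)-\E[c_\tau(Y)|Y\in A].
\end{gather*}
The first two terms of $\Delta_\tau$ are the Lagrangian cost of the cell $A$. The terms of $c_\tau$ that involve $T$ average to $o(1)$ over the whole space.

\begin{proposition}\label{prop:cell}
Fix $\varepsilon>0$ and let $\tau_0=(1+\kappa+f'(v_0)-\varepsilon)/2$. The following hold for sets $A\subset\G$ of positive probability.

(i) For large $n$, every $A$ satisfies $\Delta_{1/2}(A)\ge\omega_1-1-\varepsilon$.

(ii) For large $n$, every $A$ with $|\log P(A)+nR|\le n^{1/4}$ satisfies $\Delta_{\tau_0}(A)\ge\omega_0-1-\varepsilon$.

(iii) For each fixed $\tau$, $\inf\{\Delta_\tau(A):P(A)\ge e^{-nR/2}\}\to\infty$.
\end{proposition}

\begin{proof}
It suffices to study sets $A=A_n$, along a subsequence of $n$, for which $\Delta_\tau(A)$ is bounded above. In this proof all random variables are conditioned on $Y\in A$, and $\Pr$ denotes the conditional law.

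\emph{Step 1: reduction to caps.} Let $\Omega(t)$ be the fraction of the sphere $\{T=t\}$ that lies in $A$. Replace each such section by a cap of equal area around a fixed unit vector $\ee$, and call the result $A^*$. This preserves $P(A)$ and the law of $T$.

The inequality of Baernstein and Taylor \cite{bt} says the following. For subsets $E,F$ of the unit sphere and a bounded nondecreasing function $k$, the integral $\int_E\int_Fk(\langle x,y\rangle)$ does not decrease when $E,F$ are replaced by concentric caps $E^*,F^*$ of the same areas. The Gaussian kernel between two centered spheres has this form. Let $p$ and $p^*$ be the densities of $X$ for $A$ and $A^*$. Integrating over $|y|$ gives $\int_Ep\le\int_{E^*}p^*$ for every subset $E$ of a centered sphere, with equality for the whole sphere. Thus $p^*$ majorizes $p$ on each sphere, and $\int p\log p\le\int p^*\log p^*$. We may therefore assume $A=A^*$.

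\emph{Step 2: a bound for all cap-shaped cells.} Write $Y=(Y_1,Y_\perp)$ with $Y_1=\langle Y,\ee\rangle$, and split $X$ in the same way. Let $\theta$ be the angle between $Y$ and $\ee$. Let $W$ be the normalized area of the cap of radius $\theta$, and let $\bar W=\min\{W,1-W\}$. Put
\[
b=\log\sin^2\theta,\qquad z=\log\frac{|Y_\perp|^2}{mD}=\sqrt{2/m}\,T+b+2R .
\]
The density of $T$ is $q=p_n\Omega/P(A)$. Also $W=\Omega(T)U$, where $U$ is uniform on $[0,1]$ and independent of $T$. Hence $\E[\log\bar W|T]\ge\log\min\{\Omega(T),\frac12\}-1$. With $\pi_n=\Pr(\Omega(T)>\frac12)$, we get
\begin{equation}\label{eq:rate}
-\log P(A)=\KL(q\|p_n)-\E\log\Omega(T)\ge\KL(q\|p_n)-\E\log\bar W-1-\pi_n .
\end{equation}
Given $(Y_1,|Y_\perp|)$, the vector $Y_\perp$ is uniform on a sphere, and $T$ is a function of this pair. Therefore
\begin{equation}\label{eq:ent}
h(X)\ge\tfrac12\log(2\pi es)+\E\Big[\tfrac m2\log\big(2\pi e(De^z+s)\big)-\mathcal K_m(De^z)\Big]+I(T;X).
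\end{equation}
Let $J(z)=\beta\log\frac{De^z+s}{D+s}-z$. This function is convex, with $J(0)=J'(0)=0$ and $J''(0)=\kappa$. Apply Lemma~\ref{lem:basic}(b) to $\bar W$, and add $\beta$ times \eqref{eq:ent} to \eqref{eq:rate}. The result is
\begin{equation}\label{eq:global}
\Delta_\tau(A)\ge-1+\tfrac m2\E J(z)+\KL(q\|p_n)+\beta I(T;X)-\tau(\E T^2-1)-r_n,
\end{equation}
where
\[
r_n=\E\log\psi_m(e^b)+\tfrac12\log(1-D)+\beta\Big(\E\mathcal K_m(De^z)+\tfrac12\big[\beta^{-2}+\log(1-\beta^{-2})\big]\Big)+\pi_n+\tfrac12\log\tfrac nm .
\]

\emph{Step 3: the angle is almost constant.} On $\G$ we have $De^z\le2$, so $r_n\le C\log n$. Since $|T|\le\log n$, inequality \eqref{eq:global} implies
\begin{equation}\label{eq:crude}
m\,\E J(z)+\KL(q\|p_n)=O(\log^2n).
\end{equation}
Hence $\Pr(|z|>\eta)=O(\log^2n/n)$ for each fixed $\eta>0$. Given $\Omega(T)>\frac12$, the event $W\in[\frac14,\frac12]$ has probability at least $\frac14$. On that event $b=O(1/n)$, so $z\ge R$ for large $n$. Thus $\pi_n=O(\log^2n/n)$. Parts (b) and (c) of Lemma~\ref{lem:basic} now give $\limsup r_n\le0$.

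Let $\zeta=\frac m2b-\log P(A)$. When $\Omega(T)\le\frac12$, we have
\[
\zeta=\log\frac q{p_n}(T)+\log U+O(\log n).
\]
Moreover, $\E|\log\frac q{p_n}(T)|\le\KL(q\|p_n)+1$. By Markov's inequality, the event
\[
\mathcal F=\{\Omega(T)\le\tfrac12,\ |\zeta|\le n^{1/4}\}
\]
has probability $1-O(n^{-1/4}\log^2n)$. Put $t_n=\sqrt{2/m}\,(\log P(A)+mR)$ and $T'=T+t_n$. On $\mathcal F$,
\begin{equation}\label{eq:z}
\sqrt{m/2}\,z=T'+O(n^{-1/4}).
\end{equation}
By \eqref{eq:crude}, the left side is $O(\log n)$ with probability at least $\frac12$. Hence $t_n=O(\log n)$, that is, $\log P(A)=-nR+O(\sqrt n\log n)$. This proves (iii).

We now have $T'=O(\log n)$ everywhere. Expanding $J$ on $\mathcal F$ and using $J\ge0$ elsewhere gives $\frac m2\E J(z)\ge\frac\kappa2\E T'^2-o(1)$. Let $v=e^{2h(T)}/(2\pi e)$, so that $v\le\operatorname{Var}T$. By Lemma~\ref{lem:basic}(a), $\KL(q\|p_n)=\frac12(\E T^2-1-\log v)+o(1)$. Thus
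\begin{equation}\label{eq:scalar}
\Delta_\tau(A)\ge-1+(\tfrac12-\tau)(\E T^2-1)+\tfrac\kappa2\E T'^2-\tfrac12\log v+\beta I(T;X)-o(1).
\end{equation}
In case (ii) we have $t_n=O(n^{-1/4})$, and \eqref{eq:scalar} becomes
\begin{equation}\label{eq:scalar2}
\Delta_{\tau_0}(A)\ge-1+\tfrac\kappa2+\tfrac12\big(\varepsilon-f'(v_0)\big)(\E T^2-1)-\tfrac12\log v+\beta I(T;X)-o(1).
\end{equation}

\emph{Step 4: the scalar limit.} Note that $f'(v_0)\le0$. So in both cases (i) and (ii), $\E T'^2$ is bounded, and $v$ is bounded away from $0$ and $\infty$. Pass to a subsequence on which $v\to\bar v$ and $T'$ converges in law to some $T_\infty$. Then $\E|T'|\to\E|T_\infty|$. Lower semicontinuity of the relative entropy to a Laplace density gives $h(T_\infty)\ge\frac12\log(2\pi e\bar v)$.

On $\mathcal F$, the variable $b$ is within $O(n^{-3/4})$ of a constant, and this constant is $\log D+O(\log n/\sqrt n)$. We also have $Y_1=\sqrt m\,e^{T/\sqrt{2m}}\sqrt{1-e^b}$ there. Together with \eqref{eq:z}, this gives, for suitable constants $\mu_n$,
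\begin{equation}\label{eq:stats}
X_1-\mu_n=\sqrt{\tfrac{1-D}2}\,T'+\sqrt s\,N_1+o_P(1),\qquad
\frac{|X_\perp|^2-m(D+s)}{(D+s)\sqrt{2m}}=\frac{T'}\beta+\sqrt{1-\beta^{-2}}\,\tilde N+o_P(1).
\end{equation}
Here $\tilde N$ is the standardized version of $2\sqrt{smD}\,\langle Y_\perp/|Y_\perp|,N_\perp\rangle+s|N_\perp|^2$. The pair $(N_1,\tilde N)$ is independent of $Y$ and converges to $\mathcal N(0,I_2)$.

The signal-to-noise ratios of the two observations in \eqref{eq:stats} add up to $\lambda$. Lower semicontinuity and the entropy power inequality give
\[
\liminf I(T;X)\ge I(T_\infty;\sqrt\lambda\,T_\infty+N_0)\ge\tfrac12\log(1+\lambda\bar v),
\]
where $N_0$ is an independent standard normal variable. In case (i), \eqref{eq:scalar} yields $\liminf\Delta_{1/2}\ge-1+\frac12(\kappa\bar v+f(\bar v))\ge\omega_1-1$. In case (ii), \eqref{eq:scalar2} yields
\[
\liminf\Delta_{\tau_0}\ge-1+\tfrac12\big[\kappa+f(\bar v)-f'(v_0)(\bar v-1)\big]-\tfrac\varepsilon2\ge\omega_0-1-\tfrac\varepsilon2 .
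\]
The last inequality holds because the bracket is convex in $\log\bar v$ and stationary at $v_0$, and $f'(v_0)(v_0-1)=0$.
\end{proof}

\subsection{Covering by hyperplane cuts}
Rare events of total probability $\mu$ may cover a set of probability $\min\{\mu,1\}$. If they are independent, they cover only about $1-e^{-\mu}$. We show that rare Gaussian half-spaces never do appreciably better than independent events, whatever their directions.

\begin{lemma}\label{lem:half}
There is a function $\rho$, with $\rho(\delta)\to0$ as $\delta\to0$, for which the following holds in every dimension. If finitely many half-spaces $H_j$ have standard Gaussian measures $p_j\le\delta\le\Phi(-1)$, and $\sum_jp_j\le\mu$, then
\[
P\Big(\bigcup_jH_j\Big)\le1-e^{-\mu}+\mu\rho(\delta).
\]
\end{lemma}

\begin{proof}
Write $H_j=\{\xi_j>a_j\}$, where the $\xi_j$ are jointly Gaussian, standard, with correlations $r_{jk}$. Then $a_j\ge1$, and so $\varphi(a_j)/a_j\le2p_j$. Let $\xi'_j$ be independent standard normal variables, independent of $\xi$, and put
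\[
V(t)=P\big(\sqrt t\,\xi_j+\sqrt{1-t}\,\xi_j'\le a_j\text{ for all }j\big).
\]
The function $V$ is continuous on $[0,1]$, and we need a lower bound on $V(1)$.

Let $\varphi_r$ be the standard bivariate normal density with correlation $r$. Plackett's identity \cite{plackett} states that, for $t<1$,
\[
V'(t)=\sum_{j<k}r_{jk}\,\varphi_{tr_{jk}}(a_j,a_k)\,\pi_{jk}(t).
\]
Here $\pi_{jk}(t)\in[0,1]$ is the conditional probability that the other inequalities hold, given equality in the $j$th and $k$th. For $-1<r\le0$ and $a,a'\ge1$,
\[
\varphi_r(a,a')\le\varphi(a)\varphi(a')\,e^{-|r|aa'}\,\frac{e^{-r^2/(1-r^2)}}{\sqrt{1-r^2}}\le\varphi(a)\varphi(a')\,e^{-|r|aa'}.
\]
Discard the terms with $r_{jk}\ge0$ and use $xe^{-x}\le1/e$. For $\frac12\le t<1$, we obtain
\[
V'(t)\ge-\frac2e\sum_{j<k}\frac{\varphi(a_j)\varphi(a_k)}{a_ja_k}\ge-2\mu^2 .
\]
Hence, for $0<\eta\le\frac12$, we have $V(1-\eta)-V(1)\le\min\{1,2\eta\mu^2\}\le\mu\sqrt{2\eta}$.

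At $t=1-\eta$ and given $\xi$, the inequalities fail independently, with probabilities $M_j$. We have $\E M_j=p_j$, and $\E M_j^2\le p_j\delta^{\eta/2}$ by \eqref{eq:hyper}. By Jensen's inequality,
\[
V(1-\eta)=\E\prod_j(1-M_j)\ge\E e^{-\sum_jM_j}-\sum_j\E M_j^2\ge e^{-\mu}-\mu\delta^{\eta/2}.
\]
Take $\rho(\delta)=\inf_{0<\eta\le1/2}(\sqrt{2\eta}+\delta^{\eta/2})$.
\end{proof}

The cuts in our problem are hyperplanes in the space of posterior distributions, as in \cite{nguyen}, but they are curved as subsets of $\mathbb R^n$. We next show that this curvature does not matter.

\begin{proposition}\label{prop:cover}
Fix $u\in\mathbb R$ and $\varepsilon,c,C>0$. For each $n$, let $\{S_j\}$ be a countable family of $C^2$ functions on $\mathbb R^n$ such that
\begin{equation}\label{eq:smooth}
|\nabla S_j|\le C\sqrt n,\qquad\|\nabla^2S_j\|_{\mathrm{HS}}\le C\sqrt n,
\end{equation}
where HS denotes the Hilbert--Schmidt norm. Let $A_j=\{S_j>u-\varepsilon\}\cap\G$. Suppose that $P(A_j)\le e^{-cn}$ for all $j$, and that $\Lambda=\sum_jP(A_j)\le C$. Then
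\[
P\big(S_j(Y)>u\text{ for some }j\big)\le1-e^{-\Lambda}+o(1).
\]
\end{proposition}

\begin{proof}
Fix a large $B$ and small $\delta,\delta_0>0$. Write $Y=\sqrt{1-B/n}\,Y'+\sqrt{B/n}\,Y''$, and condition on $Y'$. As a function of $Y''$, each $S_j$ is $C\sqrt B$-Lipschitz, and its Hessian has HS norm at most $CB/\sqrt n$. Let $\G'=\{|T|\le\frac12\log n\}$, whose probability tends to one. Put
\[
p_j=P(S_j(Y)>u,\ Y\in\G'\,|\,Y'),\qquad p_j^+=P(Y\in A_j|Y')\ge p_j .
\]
We divide the indices into three classes, which depend on $Y'$.

\emph{Indices with $p_j^+>\delta/2$.} By \eqref{eq:hyper}, the expected sum of their $p_j$ is at most
\[
\frac2\delta\sum_j\E(p_j^+)^2\le\frac{2C}\delta e^{-cB/2}.
\]

\emph{Other indices with $p_j<\delta_0$.} Let $r=\varepsilon/(C\sqrt B)$. For large $n$, the $r$-neighborhood, in the variable $Y''$, of the event defining $p_j$ is contained in the event defining $p_j^+$. Gaussian isoperimetry gives $p_j^+\ge\Phi(\Phi^{-1}(p_j)+r)$. So the expected sum of these $p_j$ is at most
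\[
C\sup_{0<x<\delta_0}\frac{x}{\Phi(\Phi^{-1}(x)+r)}.
\]
For fixed $B$, this tends to zero with $\delta_0$.

\emph{The remaining indices.} Their number $\nu$ satisfies $\E\nu\le C/\delta_0$. Let $\ell_j$ be the affine function of $Y''$ with the same conditional mean and mean gradient as $S_j$. Two applications of the Poincar\'e inequality give $\E[(S_j-\ell_j)^2|Y']\le C^2B^2/n$. Put
\[
H_j=\{\ell_j>u-\varepsilon/2\},\qquad e_n=\frac{4C^2B^2}{\varepsilon^2n}+\sqrt{P(\G^c)} .
\]
Outside a set of $Y'$ of probability $o(1)$, we have $P(Y\notin\G|Y')\le\sqrt{P(\G^c)}$. For such $Y'$ and large $n$, Chebyshev's inequality gives
\[
P(\{S_j>u\}\setminus H_j|Y')\le e_n,\qquad P(H_j|Y')\le p_j^++e_n\le\delta .
\]
In particular, each $H_j$ is empty or a half-space. Apply Lemma~\ref{lem:half} with $\mu=\sum_jp_j^++\nu e_n$, where the sum is over all indices. The conditional probability that $S_j>u$ for some $j$ in this class is at most $1-e^{-\mu}+\mu\rho(\delta)+\nu e_n$. Since $\E\mu=\Lambda+o(1)$, Jensen's inequality bounds its mean by $1-e^{-\Lambda}+C\rho(\delta)+o(1)$.

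Add the three contributions. Then let $n\to\infty$, $\delta_0\to0$, $B\to\infty$ and $\delta\to0$, in this order.
\end{proof}

\subsection{Lower bound on the impurity}
\begin{proposition}\label{prop:conv}
Uniformly over all quantizers,
\begin{equation}\label{eq:conv1}
H(Z)+\beta h(X|Z)\ge nL+\tfrac12\log n+C_0+\omega_1-\gamma-o(1).
\end{equation}
For fixed $\alpha<1$, uniformly over all quantizers with $H_\alpha(Z)\le nR$,
\begin{equation}\label{eq:conv0}
nR+\beta h(X|Z)\ge nL+\tfrac12\log n+C_0+\omega_0-\gamma-o(1).
\end{equation}
\end{proposition}

\begin{proof}
Consider any sequence of quantizers with $H(Z)<\infty$, and fix $\varepsilon\in(0,1)$. Take $(\tau,\omega)=(\frac12,\omega_1)$ for \eqref{eq:conv1} and $(\tau,\omega)=(\tau_0,\omega_0)$ for \eqref{eq:conv0}.

\emph{Step 1: scores.} Whenever the event $\{Z=j,\ Y\in\G\}$ has positive probability, let $Q_j$ be the density of $X$ given this event. For $y\in\G$, define
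\[
S_j(y)=\log w_j+\beta\,\E\log Q_j(y+\sqrt sN)+c_\tau(y)+\omega-\varepsilon .
\]
Up to sign and a term common to all cells, this is the analogue of the distance used in \cite{nguyen}. Conditioning on whether $Y\in\G$ cannot increase $h(X|Z)$, and $h(X|Z,Y\notin\G)\ge\frac n2\log(2\pi es)$. By Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:reduce}
H(Z)+\beta h(X|Z)\ge nL+\tfrac12\log n+C_0+\omega-\varepsilon-\E[S_Z(Y);\G]-o(1).
\end{equation}
We will prove that $\limsup\E[S_Z(Y);\G]\le\gamma+\varepsilon$.

The scores extend to functions that satisfy \eqref{eq:smooth}. Indeed, let $F_j(x)=\log Q_j(x)+|x|^2/(2s)$. The vector $s\nabla F_j(x)$ is an average of points of $\G$, so $|\nabla F_j|\le2\sqrt n/s$. The Hessian of $\E F_j(y+\sqrt sN)$ is $s^{-1/2}\E[\nabla F_j(y+\sqrt sN)N^{\mathsf T}]$. Its HS norm is $O(\sqrt n)$ by Bessel's inequality. The rest of $S_j$ is a constant plus a radial function that does not depend on $j$. On $\sqrt n/2\le|y|\le2\sqrt n$, its first two radial derivatives are $O(\sqrt n)$ and $O(1)$. We extend it from $\G$ by multiplying the first derivative by a smooth cutoff in $|y|/\sqrt n$, supported in $(\frac12,2)$ and equal to one near $1$. All eigenvalues of the resulting Hessian are $O(1)$.

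\emph{Step 2: the mean number of high scores.} Cross entropy is at least entropy. So for every $A\subset\G$ of positive probability,
\begin{equation}\label{eq:cross}
\E[S_j|Y\in A]\le\log\frac{w_j}{P(A)}-\Delta_\tau(A)+\omega-\varepsilon .
\end{equation}
We now treat \eqref{eq:conv1}. Take $A=\{S_j>u\}\cap\G$ and use Proposition~\ref{prop:cell}(i):
\begin{equation}\label{eq:tail}
\E[(S_j-u)_+;\G]\le P(A)\Big(1+\log\frac{w_je^{-u}}{P(A)}\Big)\le w_je^{-u}.
\end{equation}
Thus $\Lambda(u)=\sum_jP(\{S_j>u\}\cap\G)$ satisfies
\begin{equation}\label{eq:Lambda}
\int_u^\infty\Lambda(t)\dd t\le e^{-u},\qquad\Lambda(u)\le e^{1-u}.
\end{equation}

Fix $u$, and let $A_j=\{S_j>u-\varepsilon\}\cap\G$. If $P(A_j)\ge e^{-nR/2}$, then \eqref{eq:cross} and Proposition~\ref{prop:cell}(iii) give $P(A_j)=o(w_j)$, uniformly in $j$. These sets have total probability $o(1)$. Proposition~\ref{prop:cover} applies to the other indices, so
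\begin{equation}\label{eq:void}
P(Y\in\G,\ S_j(Y)>u\text{ for some }j)\le1-e^{-\Lambda(u-\varepsilon)}+o(1).
\end{equation}

\emph{Step 3: integration.} Let $G(u)=\exp(-e^{-u})$ be the Gumbel distribution function, whose mean is $\gamma$. By concavity,
\[
1-e^{-\Lambda(u)}\le1-G(u)+G(u)\big(\Lambda(u)-e^{-u}\big).
\]
Fix $M>0$. By \eqref{eq:Lambda}, $\int_u^M(\Lambda(t)-e^{-t})\dd t\le e^{-M}$ for all $u\in[-M-1,M]$. Since $G$ is increasing with values in $[0,1]$, it follows that $\int_{-M-\varepsilon}^MG(u)(\Lambda(u)-e^{-u})\dd u\le e^{-M}$.

Now use $S_Z\le-M+(S_Z+M)_+$. We bound the tail probabilities of $S_Z$ by \eqref{eq:void} and dominated convergence on $[-M,M]$, and by \eqref{eq:Lambda} beyond $M$. This gives
\[
\E[S_Z;\G]\le-M+\int_{-M-\varepsilon}^\infty(1-G(u))\dd u+2e^{-M}+o(1).
\]
As $n\to\infty$ and then $M\to\infty$, the right side tends to $\gamma+\varepsilon$. Since $\varepsilon$ is arbitrary, \eqref{eq:conv1} follows.

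\emph{Step 4: the case $\alpha<1$.} If $H(Z)<nR-\log n$, then \eqref{eq:conv0} follows from \eqref{eq:conv1}. Otherwise, let $\ell=-\log w_Z-nR$. Then $\E\ell\ge-\log n$, and the constraint says that $\E e^{(1-\alpha)\ell}\le1$. Hence $\E|\ell|=O(\log n)$. Call $j$ \emph{regular} if $|\log w_j+nR|\le n^{1/8}$. The output is irregular with probability $O(n^{-1/8}\log n)$.

On $\G$, the scores for $(\tau_0,\omega_0)$ differ from those for $(\frac12,\omega_1)$ by $O(\log^2n)$. Therefore, with $A=\{S_j>u\}\cap\G$ and $x=P(A)/(w_je^{-u})$,
\begin{equation}\label{eq:weak}
\E[(S_j-u)_+;\G]\le w_je^{-u}\,x\,(C\log^2n-\log x).
\end{equation}
At $u=(C+1)\log^2n$, the right sides sum to $o(1)$. Hence the irregular outputs contribute at most $O(n^{-1/8}\log^3n)+o(1)=o(1)$ to $\E[S_Z;\G]$.

Let $j$ be regular and $|u|\le\log n$. If $|\log P(A)+nR|\le n^{1/4}$, then \eqref{eq:tail} holds by Proposition~\ref{prop:cell}(ii). Otherwise $|\log x|\ge n^{1/4}/2$ for large $n$, and the right side of \eqref{eq:weak} is again at most $w_je^{-u}$. Steps 2 and 3 used only bounded values of $u$, so they apply to the regular indices. Finally, $H(Z)\le nR$, and \eqref{eq:reduce} gives \eqref{eq:conv0}.
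\end{proof}

Without Proposition~\ref{prop:cover}, inequality \eqref{eq:tail} at $u=0$ gives only $\E[S_Z;\G]\le1$. This is the sphere-covering bound. The covering argument replaces $1$ by $\gamma$.

\subsection{A matching algorithm}
We quantize the direction of $Y$ with random unit vectors, and let the choice of vector also carry a noisy description of $|Y|$. Fix $v\in(0,1]$, $\chi\in\{0,1\}$ and $\varepsilon>0$.

Define a label $g$ by rounding $(1-v)T+\sqrt{v(1-v)}\,N_0$ to a fixed finite symmetric grid, where $N_0$ is an independent standard normal variable. For $v=1$, use the single label $0$. If the grid is fine and wide enough, then for large $n$,
\begin{equation}\label{eq:label}
I(T;g)\le-\tfrac12\log v+\varepsilon,\qquad v':=\E(T-g)^2\le v+\varepsilon .
\end{equation}
We shift the label values by $o(1)$ so that $\E g=0$, keeping \eqref{eq:label}. Let $\pi(g|t)$ and $\pi(g)$ be the conditional and marginal laws of the label. The marginal probabilities are bounded away from zero.

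\medskip
\noindent\textbf{Algorithm 1} (random hard partition).

\textbf{Step 1:} For each label, set $R_g=nR-\frac1n+\chi\sqrt{m/2}\,g$ and $K_g=\lfloor\pi(g)e^{R_g}\rfloor$.

\textbf{Step 2:} Draw independent uniform unit vectors $\ee_{g,k}$, $1\le k\le K_g$. They form the codebook.

\textbf{Step 3:} Let $W_{g,k}(y)$ be the normalized area of the cap around $\ee_{g,k}$ with $y/|y|$ on its boundary. Assign $y$ to the pair $Z=(g,k)$ that minimizes
\[
\frac{-K_g\log(1-W_{g,k}(y))}{\pi(g|T(y))}.
\]

\begin{proposition}\label{prop:ach}
Let $\sigma^2=\E(T-\chi g)^2$. Averaged over the codebook, Algorithm 1 satisfies
\begin{align}
\frac{\E|Y-\E[Y|Z]|^2-nD}{D}&\le\log\big(2\pi nD(1-D)\big)-2\gamma+2I(T;g)+\sigma^2-1+\frac{1-D}{2D}v'+o(1),\label{eq:mse}\\
nR+\beta h(X|Z)&\le nL+\tfrac12\log n+C_0-\gamma+I(T;g)+\tfrac\kappa2\sigma^2+\tfrac\beta2\log(1+\lambda v')+o(1).\label{eq:ach}
\end{align}
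If $\chi=0$, then $H_0(Z)\le nR$ for every codebook. If $\chi=1$, then for large $n$ we have $H(Z)\le nR$ with probability at least $1-e^{-cn}$.
\end{proposition}

\begin{proof}
For fixed $y$, the $W_{g,k}(y)$ are independent and uniform on $[0,1]$. So the minimum over $k$ in Step 3 is exponential with rate $\pi(g|T)$. It follows that the selected label has law $\pi(\cdot|T)$. The overall minimum $V$ is a unit exponential variable independent of $(Y,g)$, and $\E\log V=-\gamma$. The selected vector $\ee$ has a cap area $W$ given by
\begin{equation}\label{eq:W}
-\log(1-W)=V\pi(g|T)/K_g .
\end{equation}

\emph{Squared error.} Define $Y_1,Y_\perp,b,z$ relative to $\ee$ as in Proposition~\ref{prop:cell}. Except on an event whose probability is smaller than every negative power of $n$, we have $|T|\le\log n$, $|\log V|\le\log^2n$ and $|\log\pi(g|T)|\le\log^2n$. The exceptional event contributes $o(1)$ to the expectations below, by the Cauchy--Schwarz inequality. Off that event, \eqref{eq:W} and Lemma~\ref{lem:basic}(b) give $e^b\to D$ and
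\[
\frac m2z=\sqrt{m/2}\,(T-\chi g)+\log V+\log\frac{\pi(g|T)}{\pi(g)}+\frac12\log\big(2\pi nD(1-D)\big)+o(1).
\]
Consequently,
\[
|Y_\perp|^2=mDe^z=mD+mDz+D(T-\chi g)^2+o(1),\qquad Y_1-\mu_g=\sqrt{\tfrac{1-D}2}\,(T-g)+o(1),
\]
where $\mu_g=\sqrt m\,e^{g/\sqrt{2m}}\big(1-De^{-\chi g\sqrt{2/m}}\big)^{1/2}$. Put $\mathcal E=\E|Y-\mu_g\ee|^2$. Since $\E g=0$ and $\sqrt m\,\E T\to0$, the quantity $(\mathcal E-nD)/D$ equals the right side of \eqref{eq:mse}. This proves \eqref{eq:mse}.

\emph{Entropy impurity.} The average of $h(X|Z)$ over codebooks is at most $h(X|\ee,g)$. Let $\mathcal R$ be the mean relative entropy from the law of $X$ given $(\ee,g)$ to $\mathcal N(\mu_g\ee,(D+s)I_n)$. Since $D+s=\beta D$,
\begin{equation}\label{eq:hid}
nR+\beta h(X|\ee,g)=nL+\frac{\mathcal E-nD}{2D}-\beta\mathcal R .
\end{equation}
Consider the statistic
\[
\Big(\frac{X_1-\mu_g}{\sqrt{D+s}},\ \frac{|X_\perp|^2-m(D+s)}{(D+s)\sqrt{2m}}\Big).
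\]
Under the Gaussian reference, its law does not depend on $(\ee,g)$ and converges to $\mathcal N(0,I_2)$. Under the true law, as in \eqref{eq:stats}, it converges jointly with $g$ to
\[
\xi=\Big(\sqrt{\tfrac{1-D}{2\beta D}}\,(T-g)+\sqrt\kappa\,N_1,\ \ \frac{T-\chi g}\beta+\sqrt{1-\beta^{-2}}\,N_2\Big).
\]
Here $(T,g)$ has its limiting law, and $(N_1,N_2)\sim\mathcal N(0,I_2)$ is independent of it.

The conditional covariance of $\xi$ has determinant $\kappa(1-\beta^{-2})(1+\lambda\operatorname{Var}(T|g))$. We apply data processing and lower semicontinuity for each label, then the Gaussian maximum entropy bound and Jensen's inequality. This gives
\[
2\mathcal R\ge\frac{1-D}{2\beta D}v'+\kappa-1+\frac{\sigma^2-1}{\beta^2}-\log\big[\kappa(1-\beta^{-2})(1+\lambda v')\big]-o(1).
\]
Substituting this bound and the value of $\mathcal E$ into \eqref{eq:hid} gives \eqref{eq:ach}.

\emph{Output constraint.} For $\chi=0$, we have $\sum_gK_g\le e^{nR}$. For $\chi=1$, let $\hat\pi(g)$ be the probability of the label $g$ for a given codebook. Its mean is $\pi(g)$. Resampling one vector changes the label only on its old and new cells. So the Efron--Stein inequality gives
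\[
\operatorname{Var}\hat\pi(g)\le2\,\E\sum_jw_j^2\le2\,\E\max_jw_j\le2\big(e^{-nR/2}+P(W>e^{-nR/2})\big).
\]
By \eqref{eq:W}, this is exponentially small. Thus, with probability at least $1-e^{-cn}$, every $\hat\pi(g)$ is within $n^{-2}$ of $\pi(g)$. On that event,
\[
H(Z)\le\sum_g\hat\pi(g)\log\frac{K_g}{\pi(g)}\le\sum_g\hat\pi(g)R_g\le nR-\frac1n+O(n^{-3/2})\le nR .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $nR+\beta h(X|Z)-nL=\beta\big(nI^*(R)-I(X;Z)\big)$. So Proposition~\ref{prop:conv} gives the converse parts of \eqref{eq:main} and \eqref{eq:dib}.

For the direct parts, use Algorithm 1 with $(\chi,v)=(1,v_1)$ if $\alpha=1$, and with $(\chi,v)=(0,v_0)$ if $\alpha<1$. Then $\sigma^2=v'$ in the first case and $\sigma^2\to1$ in the second. Every codebook has $h(X|Z)\ge\frac n2\log(2\pi es)$. Hence discarding the exponentially unlikely infeasible codebooks changes \eqref{eq:ach} by $o(1)$, and some feasible codebook satisfies it. By \eqref{eq:label}, the three terms following $-\gamma$ in \eqref{eq:ach} sum to at most $\omega_\alpha+C\varepsilon+o(1)$. Letting $\varepsilon\to0$ completes the proof.
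\end{proof}

\subsection{Application}\label{sec:app}
At low signal-to-noise ratio, the entropy impurity approaches the squared error. This gives the constant term for classical Gaussian vector quantization.

\begin{corollary}
Fix $R>0$ and $\alpha\in[0,1]$, and let $D=e^{-2R}$. For $Y\sim\mathcal N(0,I_n)$,
\[
\inf_{H_\alpha(Z)\le nR}\E|Y-\E[Y|Z]|^2=D\big(n+\log n+k_\alpha-2\gamma\big)+o(1),
\]
where $k_1=\log(\pi(1-D^2))$ and, for $\alpha<1$,
\[
k_\alpha=\begin{cases}
\log\big(\pi e(1-D)^2\big),&D\le\frac13,\\[2pt]
\log\big(2\pi D(1-D)\big)+\dfrac{1-D}{2D},&D\ge\frac13.
\end{cases}
\]
\end{corollary}

\begin{proof}
For the upper bound, use \eqref{eq:mse} and select a feasible codebook as above. Take $\chi=1$ and $v=2D/(1+D)$ if $\alpha=1$. Take $\chi=0$ and $v=\min\{1,2D/(1-D)\}$ otherwise.

For the lower bound, let $\mathcal E$ be the squared error of a feasible quantizer, and fix any $s>0$. The maximum entropy bound gives
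\[
h(X|Z)\le\frac n2\log\big(2\pi e(D+s)\big)+\frac{\mathcal E-nD}{2(D+s)}.
\]
By Theorem~\ref{thm:main}, $(\mathcal E-nD)/D\ge\log n+2(C_0+\omega_\alpha)-2\gamma-o(1)$. Now let $s\to\infty$. Then $\kappa\to1$, $2C_0\to\log(2\pi D(1-D))-1$, and $f(v)\to\frac{1-D}{2D}v-\log v$ uniformly on $(0,1]$. Minimizing over $v$ shows that $2(C_0+\omega_\alpha)\to k_\alpha$.
\end{proof}

\textbf{Example 1:} Consider the relay of \cite{nguyen} with a Gaussian input in place of the binary one, a signal-to-noise ratio of $0$ dB, and a link of half a bit per sample. Then $s=1$, $D=\frac12$, $\beta=3$ and $\lambda=\frac38$. We find $v_1=(\sqrt{433}-17)/6$ and $v_0=1$. Theorem~\ref{thm:main} gives, in nats,
\[
I_n^\alpha=\frac n2\log\frac43-\frac16\log n+a_\alpha+o(1),
\]
with $a_1\approx0.0702$ and $a_\alpha\approx0.0529$ for $\alpha<1$. In the limit, entropy coding gains about $0.017$ nats per block over a fixed-length index. The sphere-covering bound overestimates both values by $(1-\gamma)/3\approx0.141$ nats.

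In this example $v_0=1$, so for $\alpha<1$ Algorithm 1 uses a single label. The relay may then ignore $|Y|$ and report the nearest of a set of random directions. The same holds whenever $D\ge(\beta+1)/(3\beta+1)$.

\section{Conclusion}
For i.i.d.\ jointly Gaussian blocks at a fixed signal-to-noise ratio and positive rate, we determined the minimum entropy impurity up to $o(1)$ under R\'enyi constraints of every fixed order in $[0,1]$. This includes the deterministic information bottleneck and the problem with a prescribed number of cells. A random hard partition is optimal at this precision, so neither algebraic structure nor stochastic encoding can improve the constant term. Our proof gives no explicit rate for the $o(1)$ term, and the construction has exponentially many cells to search. The single-cell bound uses rotational symmetry, so the constant for finite input alphabets, including the binary input of \cite{nguyen}, is not determined here.

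\begin{thebibliography}{99}
\bibitem{burshtein} D. Burshtein, V. Della Pietra, D. Kanevsky, and A. N\'adas. Minimum impurity partitions. \emph{Ann. Statist.}, 20(3):1637--1646, 1992.
\bibitem{kurkoski} B. M. Kurkoski and H. Yagi. Quantization of binary-input discrete memoryless channels. \emph{IEEE Trans. Inf. Theory}, 60(8):4544--4552, 2014.
\bibitem{nguyen} Thuan Nguyen and Thinh Nguyen. Minimizing impurity partition under constraints. arXiv preprint, December 2019.
\bibitem{nguyen2} Thuan Nguyen and Thinh Nguyen. Entropy-constrained maximizing mutual information quantization. arXiv:2001.01830, 2020.
\bibitem{strouse} DJ Strouse and D. J. Schwab. The deterministic information bottleneck. \emph{Neural Comput.}, 29(6):1611--1630, 2017.
\bibitem{tishby} N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. arXiv:physics/0004057, 2000.
\bibitem{sanderovich} A. Sanderovich, S. Shamai, Y. Steinberg, and G. Kramer. Communication via decentralized processing. \emph{IEEE Trans. Inf. Theory}, 54(7), 2008.
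\bibitem{chechik} G. Chechik, A. Globerson, N. Tishby, and Y. Weiss. Information bottleneck for Gaussian variables. \emph{J. Mach. Learn. Res.}, 6:165--188, 2005.
\bibitem{liuli} Y. Liu, S. Heidari Advary, and C. T. Li. Nonasymptotic oblivious relaying and variable-length noisy lossy source coding. arXiv:2501.13582, 2025.
\bibitem{lvv} J. Liu, R. van Handel, and S. Verd\'u. Second-order converses via reverse hypercontractivity. arXiv:1812.10129, 2018.
\bibitem{cao} D. Cao. Second-order image characterization with distortion and secrecy. arXiv:2610.09472, 2026.
\bibitem{sakrison} D. J. Sakrison. A geometric treatment of the source encoding of a Gaussian random variable. \emph{IEEE Trans. Inf. Theory}, 14(3), 1968.
\bibitem{wyner} A. D. Wyner. Communication of analog data from a Gaussian source over a noisy channel. \emph{Bell Syst. Tech. J.}, 47(5), 1968.
\bibitem{zyw} Z. Zhang, E.-H. Yang, and V. K. Wei. The redundancy of source coding with a fidelity criterion, Part one: Known statistics. \emph{IEEE Trans. Inf. Theory}, 43(1):71--91, 1997.
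\bibitem{fan} Y. Fan. Exact redundancy under average and almost-sure distortion constraints. arXiv:2611.19729, 2026.
\bibitem{sriramu} S. M. Sriramu and A. B. Wagner. Optimal redundancy in exact channel synthesis. arXiv:2401.16707, 2024.
\bibitem{bt} A. Baernstein II and B. A. Taylor. Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. \emph{Duke Math. J.}, 43(2):245--268, 1976.
\bibitem{kow} G. Kindler, R. O'Donnell, and D. Witmer. Remarks on the most informative function conjecture at fixed mean. arXiv:1506.03167, 2015.
\bibitem{sidak} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62:626--633, 1967.
\bibitem{plackett} R. L. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika}, 41:351--360, 1954.
\bibitem{slepian} D. Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell Syst. Tech. J.}, 41:463--501, 1962.
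\bibitem{lielgamal} C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inf. Theory}, 64(11):6967--6978, 2018.
\bibitem{cover} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{posner} E. C. Posner. Random coding strategies for minimum entropy. \emph{IEEE Trans. Inf. Theory}, 21(4):388--391, 1975.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{nelson} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 12:211--227, 1973.
\end{thebibliography}
\end{document}
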